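# Instance-Optimal Mean Estimation Under Heterogeneous Corruption Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mean estimation when the $i$-th sample is replaced by an outlier with a known probability $\lambda_i$. For bounded and for univariate Gaussian distributions, Chaudhuri, Li and Courtade showed that it is optimal to discard all samples above one corruption threshold. Under the condition on the rates used in their Gaussian results, we determine the optimal error at *every* distribution on the line with a finite mean, up to universal constants. A single nearly-linear time estimator attains it, by using the noisy samples for the bulk of the distribution and the cleaner ones for its tails. In every dimension, we obtain closed-form minimax rates for bounded $q$-th moments, for sub-Gaussian distributions, and for heavy-tailed linear regression. These rates show that thresholding loses a polynomial factor for every finite $q>2$, even in one dimension. For $2<q\le4$ and independent outliers, we retain this gain in polynomial time on natural corruption patterns, up to logarithmic factors.

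## 1 Introduction

Robust statistics asks how well a distribution can be learned when some of the data are outliers [2]. If all samples are equally likely to be corrupted, mean estimation is well understood, and trimmed means are optimal under very weak tail assumptions [4, 5]. Data gathered from several sources are rarely this uniform. Chaudhuri, Li and Courtade [1] proposed the following model for them.

**Definition 1** ($\boldsymbol\lambda$-contamination [1]). Fix a known $\boldsymbol\lambda\in[0,1]^n$. Draw $X_1,\dots,X_n\sim P$ and $B_i\sim\mathsf{Bern}(\lambda_i)$, all independently. We observe $Z_i=(1-B_i)X_i+B_i\tilde X_i$, where the outliers $\tilde X_i$ may depend on all the $X_j$ and $B_j$. We call the outliers *independent* if each $\tilde X_i$ is drawn from its own arbitrary law, independently of everything else.

The central question in [1] is how samples of different quality should be combined. All of the minimax upper bounds there are attained by *thresholding*: keep the samples with $\lambda_i\le t$, and run a homogeneous robust estimator on them. The authors suggest per-sample weights as a possible improvement.

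In general one can do polynomially better than both. Suppose that $P$ is univariate with a bounded fourth moment, and that we have $m$ clean samples and very many samples of rate $\epsilon$. The clean samples give error $m^{-1/2}$, and the noisy ones give $\epsilon^{3/4}$. Now split $X$ into its clipped value at level $T$ and the remainder. Estimate the first part from the noisy samples and the second from the clean ones. The error is about $\epsilon T+1/(T\sqrt m)$. When $m=\epsilon^{-3/2}$, each source alone gives $\epsilon^{3/4}$, while together they give $\epsilon^{7/8}$.

Thus the right threshold depends on which part of the distribution is being estimated. We turn this observation into matching upper and lower bounds for arbitrary distributions and corruption patterns.

### 1.1 Our results

**Definition 2** (Minimax PAC rate [1]). $L_{\mathsf{PAC}}(\boldsymbol\lambda,\mathcal D,\delta)$ is the infimum of all $t$ for which some estimator $M$ satisfies $\Pr[\|M(\boldsymbol Z)-\mu_P\|_2^2\ge t]\le\delta$ for every $P\in\mathcal D$ and every adversary.

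Throughout, $\lambda_1\le\dots\le\lambda_n$ and $N(t)=|\{i:\lambda_i\le t\}|$. The dimension is $d$, we take $\delta\le1/5$, and we put $k=d+\log(1/\delta)$. Define

$$\tau^2=f(\boldsymbol\lambda,k)=\min_{t\in[0,1]}\Big(t^2+\frac k{N(t)}\Big),\qquad g(\kappa)=\min_{t\in[0,1]}\Big(t+\frac\kappa{N(t)}\Big),\qquad p=g(k).$$

The function $f$ is that of [1]. As in their Gaussian results, **we assume throughout that $f(\boldsymbol\lambda,k)\le c$ for a small universal constant $c$.** Constants depend only on the moment order $q$, and are universal where no $q$ appears.

**Mean Estimation for Arbitrary Distributions:** For a law $P$ on $\mathbb R$ with finite mean $\mu$, let

$$G(x)=\Pr[X>x],\qquad S=\min\{G,1-G\},\qquad \pi(x)=\min\{\mathbb E(X-x)_+,\ \mathbb E(x-X)_+\}.$$

**Definition 3.** The *modulus* $\omega(P)=\omega(P,k)$ is the unique solution $r>0$ of $\Psi(r)=r$, where

$$\Psi(r)=\int_{\mathbb R}\min\Big\{S(x),\ g\Big(k+\frac{k\,\pi(x)}r\Big)\Big\}\,dx .$$

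For a point mass we set $\omega=0$.

No estimator can compete with one that has $\mu_P$ built in. Following [6], we therefore ask for accuracy on a neighborhood of $P$. Let $\mathcal U(P)=\{Q:dQ/dP\le2\}$.

**Theorem 1.** *Let $d=1$. There is an estimator, depending only on $\boldsymbol\lambda$ and $\delta$ and running in time $O(n\log^2n)$, whose error is at most $C\omega(P)$ with probability $1-\delta$ for every $P$ with a finite mean. Moreover, for every such $P$,*

$$L_{\mathsf{PAC}}(\boldsymbol\lambda,\mathcal U(P),\delta)\simeq\omega(P)^2 .$$

So an estimator that knows nothing about the distribution does as well, up to a constant, as one that is told its density up to a factor of two.

**Mean Estimation Under Moment Bounds:** Let $\mathcal D_q$ consist of the laws on $\mathbb R^d$ with $\mathbb E|v^\top(X-\mu)|^q\le1$ for all unit $v$. Define $\mathcal D_{\mathsf{sg}}$ in the same way by $\mathbb E\exp((v^\top(X-\mu))^2)\le2$. Let $h(t)=\min\{t,k/N(t)\}$.

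**Theorem 2.** *In every dimension, $L_{\mathsf{PAC}}(\boldsymbol\lambda,\mathcal D_q,\delta)\simeq R_q^2$ and $L_{\mathsf{PAC}}(\boldsymbol\lambda,\mathcal D_{\mathsf{sg}},\delta)\simeq R_{\mathsf{sg}}^2$. Here $R_q=p^{1-1/q}$ for $1<q\le2$, and*

$$R_q=\tau+\Big(\int_0^\tau h(t)^{\frac1{q-2}}dt\Big)^{1-\frac2q}\quad(q>2),\qquad R_{\mathsf{sg}}=\int_0^\tau\sqrt{\log\Big(e+\frac{h(t)}{\tau^2}\Big)}\,dt .$$

For $q\le2$, one threshold determines the rate. For $q>2$, the rate is an integral over the corruption pattern, and the estimators of [1] cannot attain it in general.

**Proposition 1** (Thresholding and reweighting). *Let $q\ge2$ and $T_q=\min_t\big(t^{1-1/q}+\sqrt{d/N(t)}\big)$. Each of the following has error $\gtrsim T_q$ with probability $\gtrsim1$, for some $P\in\mathcal D_q$ and some adversary:*

*(a) any permutation-invariant rule applied to a subset of the samples chosen from $\boldsymbol\lambda$;*

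*(b) for $d=1$, any functional of the distribution $\sum_iw_i\delta_{Z_i}$ that is monotone in the stochastic order, with $w$ chosen from $\boldsymbol\lambda$. This includes weighted means, medians and trimmed means.*

The table evaluates both rates, up to constants, for $\delta=1/5$, $q>2$ and fixed $\gamma>0$.

| Corruption pattern | Thresholding $T_q$ | Minimax $R_q$ |
|---|---|---|
| $m$ clean samples, the rest of rate $\epsilon$, with $d/\epsilon\le m\le d/\epsilon^2\le n$ | $\min\{\sqrt{d/m},\epsilon^{1-1/q}\}$ | $\epsilon^{1-2/q}(d/m)^{1/q}$ |
| $\lambda_i=(i/n)^{1/\gamma}$, $q>2+\gamma$ | $(d/n)^{\frac{q-1}{2q-2+\gamma q}}$ | $(d/n)^{\frac1{2+\gamma}}$ |
| same, $q=2+\gamma$ | same | $(d/n)^{1/q}\log^{1-2/q}(n/d)$ |
| same, $q<2+\gamma$ | same | $(d/n)^{\frac{q-1}{q+\gamma q}}$ |

Thresholding has the wrong exponent for every power-law pattern and every $q>2$. In the second row $R_q\simeq\tau$, which is the error obtained in [1] for Gaussian data. In that regime heavy tails cost nothing.

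**Polynomial-Time Estimation:** The estimator behind Theorem 2 takes time exponential in $d$. Let $\bar R_q$ be $R_q$ with $h(t)$ replaced by $\min\{1,k/N(t)\}$.

**Theorem 3.** *Let $2<q\le4$ and $\delta=1/5$, and suppose the outliers are independent. A polynomial-time algorithm has error $\lesssim\bar R_q\log^2n$ with probability $4/5$ for every $P\in\mathcal D_q$.*

We have $\bar R_q\simeq R_q$ in the first three rows of the table. For example, with evenly spread rates and $q=4$, the algorithm has error $\tilde O((d/n)^{1/3})$. Thresholding cannot beat $(d/n)^{3/10}$ with any amount of computation.

**Linear Regression:** Let $\mathcal D_q(\Sigma,\sigma^2)$ consist of the laws of $(W,Y)$ with $W\sim\mathcal N(0,\Sigma)$ whose best linear predictor $\beta_P=\Sigma^{-1}\mathbb E[WY]$ has a residual $\xi=Y-W^\top\beta_P$ satisfying

$$\mathbb E|\xi|^q\le\sigma^q,\qquad\mathbb E|\xi\,W^\top v|^q\le\sigma^q\|v\|_\Sigma^q\quad\text{for all }v .$$

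Here $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\mathbb E[Y\mid W]$ need not be linear. Covariates and responses are corrupted jointly. Define $L_{\mathsf{reg}}$ as in Definition 2, with loss $\|M-\beta_P\|_\Sigma^2$.

**Theorem 4.** *For $q>2$, $L_{\mathsf{reg}}(\boldsymbol\lambda,\mathcal D_q(\Sigma,\sigma^2),\delta)\simeq\sigma^2R_q^2$.*

In Theorems 1, 2 and 4, the upper bounds hold against adaptive outliers and the lower bounds use independent ones. The upper bounds use only a bound on the number of outliers in each prefix of the sample. Hence the same rates hold when the $Z_i$ are independent and within total variation distance $\lambda_i$ of $P$, a model raised in [1].

**Upper bound techniques.** The mean is an integral of the tail function $G$. We estimate each $G(x)$ with its own threshold, chosen so that the number of outliers admitted at $x$ is roughly proportional to $\pi(x)$. The difficulty is that $\pi$ must be learned from the same corrupted data, so the adversary can align the thresholds with the sampling noise. We show that the adversary can move the switching points only within windows whose total effect is geometrically summable.

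**Lower bound techniques.** We remove an increasing fraction of the mass of $P$ along one tail, with a shape given by the derivative of $g$. For each sample, the adversary restores the removed mass from the outside in, until its budget $\lambda_i$ runs out. The sample then reveals only the region in which our estimator would have used it.

### 1.2 Related Works

The model and the function $f$ come from [1], which treats bounded and Gaussian distributions. Choosing a prefix of sources ordered by quality appears earlier in Crammer, Kearns and Wortman [7]. Semi-verified learning [8, 9] also combines clean and noisy data. There the clean samples select from a list of candidates, which saves dimension factors. The gain studied here is already polynomial when $d=1$.

The closest results to Theorem 1 are homogeneous. Dang, Lee, Song and Valiant [6] find the optimal error at each distribution for clean data, also using alternatives with $dQ/dP\le2$. Lugosi and Mendelson [4] and Oliveira, Orenstein and Rico [5] prove optimal bounds for trimmed means at a single corruption level.

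Two-point bounds are known to be tight for linear functionals over a fixed convex model [10, 11]; see [12] for a recent convex-analytic treatment of heavy tails. Those estimators are tuned to a known class. Our adversary is modeled on Huber's least favorable pairs [3]. Our estimator borrows the telescoping of multilevel Monte Carlo [13] and Lepski's method [14].

In high dimensions with homogeneous corruption, efficient algorithms beat error $\sqrt\epsilon$ when the moments have sum-of-squares certificates [16]. Without certificates there is evidence of hardness [17], and Hopkins and Tiegel [18] recently obtained $O(\epsilon^{3/4}d^{1/8})$ for $q=4$. Theorem 3 needs no certificates. It uses spectral constraints on sample weights, as in [15].

*Organization:* Section 2 treats univariate distributions, Section 3 multivariate ones, and Section 4 regression. Section 5 lists open problems. The longer proofs are in the appendices.

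## 2 Mean Estimation for Univariate Distributions

This section proves Theorem 1. We begin with some properties of $g$ and $\omega$.

The function $g(\kappa)=\min_m(\lambda_m+\kappa/m)$ is increasing, concave and piecewise linear. The following facts are immediate from the definitions, for $a\ge1$ and $N(t)\ge1$:

$$g(a\kappa)\le ag(\kappa),\qquad\kappa g'(\kappa)\le g(\kappa),\qquad N\Big(\frac{g(\kappa)}2\Big)\le\frac{2\kappa}{g(\kappa)},\qquad g(tN(t))\ge t. \tag{1}$$

Likewise,

$$\tau^2\le p\le2\tau,\quad\frac k{N(\tau)}\le\tau^2,\quad g\Big(\frac k\tau\Big)\ge\tau,\quad h(t)=t\ \text{ for }t\le\frac p2,\quad h(t)=\frac k{N(t)}\le p\ \text{ for }t\ge p. \tag{2}$$

Write $\pi_+(x)=\int_x^\infty G$ and $\pi_-(x)=\int_{-\infty}^x(1-G)$. Then $\pi$ equals $\pi_+$ to the right of $\mu$ and $\pi_-$ to the left. Let $I$ be the interval $\{S>p\}$, and let $\omega_0=\int\min\{S,p\}$.

**Lemma 1.** *Let $P$ not be a point mass, and let $a\ge1$.*

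*(a) For every $r>0$, $\omega$ lies between $r$ and $\Psi(r)$.*

*(b) $\omega(P,ak)\le a\,\omega(P,k)$. If $dQ/dP\le a$, then $\omega(Q)\le a\,\omega(P)$.*

*(c) $p|I|\le\omega_0\le\omega$ and $\int_Ig(k+k\pi/\omega)\le2\omega$.*

*Proof.* The function $\Psi$ is positive, bounded, continuous and nonincreasing. Hence $\omega$ is well defined and (a) holds.

For (b), note that $S_Q\le aS_P$ and $\pi_Q\le a\pi_P$. In both cases, by (1), the new function $\Psi$ is at most $a\omega$ at the point $a\omega$.

The first claim of (c) is clear. For the second, take $x\in I$, say with $S(x)=G(x)$. For $y\ge x$ we have $G(y)\le\frac{S(x)}p\min\{S(y),p\}$, so $\pi(x)\le S(x)\omega/p$. Therefore $g(k+k\pi/\omega)\le p(1+\pi/\omega)\le2S$ on $I$, and the integral is at most $2\Psi(\omega)$. ∎

### 2.1 Upper Bound

For $s\ge0$, let $m_s$ minimize $\lambda_m+4^sk/m$, and let $g_s=g(4^sk)$ be the minimum. The sequence $m_s$ is nondecreasing, and $4^sk/m_s\le g_s$. Let

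$$\hat G_s(x)=\frac1{m_s}\sum_{i\le m_s}\mathbb I\{Z_i>x\}.$$

**Algorithm 1** (Layered trimmed mean).

1. *Trim using the cleanest samples.* Let $\hat a=\inf\{x:\hat G_0(x)\le1-10p\}$, $\hat b=\inf\{x:\hat G_0(x)\le10p\}$ and $\hat I=[\hat a,\hat b)$. If $\hat a=\hat b$, return $\hat a$.
2. *Form a pilot.* Clip $Z_1,\dots,Z_{m_0}$ to $[\hat a,\hat b]$. Let $\hat\pi$ be the function $\pi$ of their empirical distribution.
3. *Choose a threshold at each location.* For $r>0$, set
$$\hat s(x)=\lfloor\log_4(1+\hat\pi(x)/r)\rfloor,\qquad\hat\mu_r=\hat a+\int_{\hat I}\hat G_{\hat s(x)}(x)\,dx .$$
4. *Choose the scale.* Return $\hat\mu_r$ for the smallest $r\in2^{\mathbb Z}$ such that $r\ge p|\hat I|$ and $|\hat\mu_r-\hat\mu_{r'}|\le2C_0r'$ for all larger $r'\in2^{\mathbb Z}$.

**Proposition 2.** *There are universal constants $C_0,C$ such that, with probability at least $1-Ce^{-k}$, we have $\hat I\subseteq I$ and $|\hat\mu_r-\mu|\le C_0r$ for all $r\in2^{\mathbb Z}$ with $r\ge\omega$.*

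The proof is in Appendix A. To see where step 3 comes from, suppose that we use the first $m(x)$ samples at $x$. The bias is about $\int\lambda_{m(x)}$, and the variance is at most $2\int\pi/m$. The error is then at most a constant times

$$r+\int\Big(\lambda_{m(x)}+\frac{k+k\pi(x)/r}{m(x)}\Big)dx .$$

Minimizing the integrand pointwise gives $g(k+k\pi/r)$.

### 2.2 Lower Bound

In the next lemma, $a$ describes the mass removed from $P$, and $a_i$ is the part of the removal that stays visible in sample $i$.

**Lemma 2.** *For every $P$ with a finite mean there are functions $0\le a_i\le a\le1$ with*

$$|\mathrm{Cov}(a(X),X)|\ge\frac\omega{16},\qquad\mathbb E[a(X)-a_i(X)]\le2\lambda_i,\qquad\sum_i\mathbb E\,a_i(X)^2\le8k .$$

*Proof.* We may assume $\omega>0$.

*Case 1: $\omega_0\ge\omega/4$.* After a reflection, the set $\{G\le1/2\}$ carries at least half of the integral $\omega_0$. Let $a$ be the indicator of the top $p$ mass of $P$, taking a fractional value on an atom if needed. Then

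$$\mathrm{Cov}(a(X),X)=\int(\min\{G,p\}-pG)\ge\frac12\int_{G\le1/2}\min\{S,p\}\ge\frac\omega{16}.$$

Put $a_i=a$ if $\lambda_i<p/2$, and $a_i=0$ otherwise. The second claim holds because $\mathbb Ea=p$. By (1), $\sum_i\mathbb Ea_i^2\le pN(p/2)\le2k$.

*Case 2: $\omega_0<\omega/4$.* Write $\kappa(x)=k+k\pi(x)/\omega$. Since $\Psi(\omega)=\omega$, we have $\int_I(g(\kappa)-p)\ge3\omega/4$. After a reflection, the interval $I_+=I\cap[\mu,\infty)$ contributes at least $3\omega/8$. Let $x_1<x_2$ be its endpoints. Define

$$\alpha(x)=\frac k\omega\,g'(\kappa(x))\,\mathbb I\{x\in I_+\},\qquad a(z)=\int_{-\infty}^z\alpha,\qquad a_i(z)=\int_{-\infty}^z\alpha\,\mathbb I\{g(\kappa)>2\lambda_i\}.$$

By (1), $\alpha\le p/\omega$, so $a\le p|I|/\omega\le1$. On $I_+$ we have $\kappa'=-kG/\omega$, which gives the key identity

$$\alpha G=-(g\circ\kappa)'\qquad\text{almost everywhere on }I_+ . \tag{3}$$

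By (3), $\mathbb E[a-a_i]=\int\alpha G\,\mathbb I\{g(\kappa)\le2\lambda_i\}$ is the decrease of the nonnegative monotone function $g\circ\kappa$ over a set where it is at most $2\lambda_i$. This proves the second claim.

For the first claim, $\pi(x_2)\le\omega_0$ gives $g(\kappa(x_2))\le5p/4$. By (3) and integration by parts,

$$\mathrm{Cov}(a(X),X)=\int\alpha(x)\,\mathbb E[(X-\mu)\mathbb I\{X>x\}]\,dx\ge\int\alpha G\,(x-x_1)=\int_{I_+}\big(g(\kappa)-g(\kappa(x_2))\big).$$

The right side is at least $3\omega/8-p|I|/4\ge\omega/4$.

For the third claim, (1) gives $\alpha\,N(g(\kappa)/2)\le2k/\omega$ and $\alpha\pi\le g(\kappa)$. With Lemma 1(c),

$$\sum_i\mathbb Ea_i^2\le2\iint_{x<x'}\alpha(x)\alpha(x')\,N\Big(\frac{g(\kappa(x'))}2\Big)G(x')\le\frac{4k}\omega\int\alpha\pi\le8k.\qquad∎$$

We turn these functions into an adversary, in a form that also covers Sections 3 and 4. Let $P$ be a law on any space. For each unit vector $v\in\mathbb R^d$, let $\ell_v$ be a real function, and suppose that all the $\ell_v$ have the same law $P_1$ under $P$. Apply Lemma 2 to $P_1$. For a small universal $\theta\le1/3$, put

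$$dQ_v=\frac{1-\theta a(\ell_v)}{1-\theta\,\mathbb Ea}\,dP,\qquad dQ_{v,i}=\frac{1-\theta a_i(\ell_v)}{1-\theta\,\mathbb Ea_i}\,dP .$$

Then $Q_v\in\mathcal U(P)$. The shift $\Delta=\mathbb E_{Q_v}\ell_v-\mathbb E_P\ell_v$ does not depend on $v$, and $|\Delta|\ge\theta\,\omega(P_1)/16$. Moreover,

$$Q_{v,i}\ge\frac{1-\theta\,\mathbb Ea}{1-\theta\,\mathbb Ea_i}\,Q_v\ge\Big(1-\frac{2\theta\lambda_i}{1-\theta}\Big)Q_v\ge(1-\lambda_i)Q_v .$$

So $\mathbb Q_v=\bigotimes_iQ_{v,i}$ is a $\boldsymbol\lambda$-contamination of $Q_v$ with independent outliers. Similarly, $P^{\otimes n}$ is a contamination of $P$.

**Lemma 3.** *(a) If $d\le\log(1/\delta)$, no test between $P^{\otimes n}$ and $\mathbb Q_v$ has both error probabilities at most $\delta$.*

*(b) Suppose a parameter equals $0$ at $P$ and $bv$ at each $Q_v$. Then no estimator has error below $|b|/4$ with probability $1-\delta$ under all of $P^{\otimes n}$ and the $\mathbb Q_v$.*

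*Proof.* We have $\chi^2(Q_{v,i}\|P)\le4\theta^2\mathbb Ea_i^2$, so $1+\chi^2(\mathbb Q_v\|P^{\otimes n})\le e^{32\theta^2k}$.

In case (a), $k\le2\log(1/\delta)$. By the Bretagnolle–Huber inequality, the two errors sum to at least $\frac12e^{-\mathsf{KL}}\ge\frac12\delta^{64\theta^2}$. For small $\theta$, this exceeds $2\delta$ for all $\delta\le1/5$.

By (a), it suffices to prove (b) when $k\le2d$. Take a $1/2$-separated set of $M\ge\max\{2,e^{cd}\}$ unit vectors. The events $A_v$ that the estimate is at distance less than $|b|/4$ from $bv$ are disjoint. If each had $\mathbb Q_v(A_v)\ge4/5$, Cauchy–Schwarz would give $16/25\le e^{64\theta^2d}P^{\otimes n}(A_v)$. Summing over $v$ gives $16M/25\le e^{64\theta^2d}$, which is false for small $\theta$. ∎

### 2.3 Proving Minimax Optimality

Suppose $\omega>0$, and let $r_*<2\omega$ be the smallest power of two that is at least $\omega$. On the event of Proposition 2, $r_*\ge p|I|\ge p|\hat I|$, and $r_*$ passes the test in step 4. The selected scale is therefore at most $r_*$, and the error is at most $3C_0r_*\le6C_0\omega$. If $\hat a=\hat b$, then every $\hat\mu_r$ equals $\hat a$ and the same bound holds. This also covers $\omega=0$.

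Running the algorithm with a constant multiple of $k$ makes the failure probability at most $\delta$. By Lemma 1(b), this changes $\omega$ only by a constant factor, and the error is $\lesssim\omega(P)$ on all of $\mathcal U(P)$. The matching lower bound is Lemma 3(a) with $\ell_v(x)=x$.

Finally, $\hat s\equiv0$ once $r\ge|\hat I|$, and $p\ge1/n$. So only $O(\log n)$ scales matter, and each requires $O(\log n)$ clipped averages. This proves Theorem 1. ∎

## 3 Mean Estimation for Multivariate Distributions

Write $P_v$ for the law of $v^\top X$.

**Proposition 3.** *There is an estimator, depending only on $\boldsymbol\lambda$ and $\delta$, with error $\lesssim\sup_{\|v\|_2=1}\omega(P_v)$ with probability $1-\delta$ for every $P$ on $\mathbb R^d$ with a finite mean. If $P$ is spherically symmetric with marginal $P_1$, then $L_{\mathsf{PAC}}(\boldsymbol\lambda,\mathcal U(P),\delta)\simeq\omega(P_1)^2$.*

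**Upper Bound:** Take a $1/2$-net $V$ of the unit sphere with $|V|\le5^d$. For each $v\in V$, run the estimator of Theorem 1 on the $v^\top Z_i$ with failure probability $\delta/5^d$, obtaining $\hat\mu_v$. Return a minimizer of $x\mapsto\max_{v\in V}|v^\top x-\hat\mu_v|$. Its error is at most $4\max_{v\in V}|\hat\mu_v-v^\top\mu|$, and Lemma 1(b) gives the claim.

### 3.1 Lower Bound and Minimax Rate

For spherically symmetric $P$, take $\ell_v(x)=v^\top x$. By symmetry, the mean of $Q_v$ is $\Delta v$. Lemma 3(b) then completes the proof of Proposition 3. ∎

If $P$ lies in $\mathcal D_q$ or $\mathcal D_{\mathsf{sg}}$, then so does all of $\mathcal U(P)$ after rescaling by a constant. Since $\omega$ scales linearly, Theorem 2 follows from Proposition 3 and the next computation, which is proved in Appendix B.

**Proposition 4.** *Every marginal $P_v$ of a law in $\mathcal D_q$ has $\omega(P_v)\lesssim R_q$. Conversely, let $W\sim\mathcal N(0,I_d)$. There is an independent scalar $\eta\ge0$ with $\mathbb E\eta^q\le1$ such that the marginal of $\eta W$ has $\omega\gtrsim R_q$. The same statements hold for $\mathcal D_{\mathsf{sg}}$ and $R_{\mathsf{sg}}$, with $\eta=1$.*

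### 3.2 A Polynomial-Time Estimator

For Theorem 3, we split space into spherical shells and estimate the contribution of each shell separately. We start from a small, nearly clean group of samples. We then repeatedly project the current estimate onto the set of plausible means of a group twice as large.

Each projection replaces the sampling noise of one group by the smaller noise of the next. It adds little bias, because that noise is almost orthogonal to every independent outlier. The algorithm and its analysis are in Appendix C.

## 4 Linear Regression

We prove Theorem 4. After a linear change of variables, $\Sigma=I_d$ and $\sigma=1$.

**Upper Bound:** Let $\mathcal B$ be a maximal $1$-separated subset of $\mathbb R^d$. Choose $b_0\in\mathcal B$ to maximize the fraction of $i\le N(\tau)$ whose observed residual at $b_0$ has magnitude at most $10$.

For clean data, $\Pr[|Y-W^\top b|\le10]\ge0.98$ if $\|b-\beta_P\|_2\le1$. If $\|b-\beta_P\|_2>100$, this probability is at most

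$$\Pr[|\xi|>10]+\Pr[|W^\top(b-\beta_P)|\le20]\le0.17 .$$

Slabs have VC dimension $O(d)$, so the clean empirical fractions deviate uniformly by $O(\sqrt{k/N(\tau)})=O(\tau)$. The fraction of outliers is also $O(\tau)$. Hence $\|b_0-\beta_P\|_2\le100$ with probability $1-\delta/2$.

At most $201^d$ points $b\in\mathcal B$ are this close to $\beta_P$. For each of them, $W(Y-W^\top b)$ has mean $\beta_P-b$ and directional $q$-th moments $\lesssim1$. Apply Proposition 3 to the observed values of this vector, with failure probability $\delta/(2\cdot201^d)$, and call the result $M_b$. By a union bound, Lemma 1(b) and Proposition 4, the estimator $b_0+M_{b_0}$ has error $\lesssim R_q$ with probability $1-\delta$.

**Lower Bound:** Let $P_1$ be the symmetric marginal from Proposition 4. Under $P$, let $Y\sim P_1$ be independent of $W$, so that $\beta_P=0$. Take $\ell_v=Y\operatorname{sign}(v^\top W)$. It has law $P_1$ and is independent of $W$. Under $Q_v$, therefore, $W$ is still standard Gaussian and independent of $\ell_v$, and

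$$\beta_{Q_v}=\mathbb E_{Q_v}[\ell_v]\ \mathbb E[W\operatorname{sign}(v^\top W)]=\Delta\,\mathbb E|W_1|\;v .$$

Since $dQ_v/dP\le2$ and $|\Delta|\lesssim1$, all these laws lie in $\mathcal D_q(I_d,1)$ after rescaling $Y$ by a constant. Lemma 3(b) gives the lower bound. ∎

## 5 Discussion and Future Work

Whether a noisy sample is worth using depends on where in the distribution it would be used. A single threshold is optimal for bounded distributions [1] and for $q\le2$, but for none of the moment classes in between.

Several questions remain. Theorem 3 does not cover $q>4$ or adaptive outliers, and $\bar R_q$ can be much larger than $R_q$ when nearly clean samples are scarce. For $d>1$, we have instance-wise lower bounds only at spherically symmetric laws. Finally, we do not treat the exactly Gaussian family of [1], or patterns for which $f(\boldsymbol\lambda,k)$ is large.

## A Univariate Mean Estimation: Proofs

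### A.1 A Maximal Inequality

**Lemma 4.** *Let $G^{(m)}$ be the empirical tail function of $m$ clean samples. Let $A$ be a bounded interval, $\nu=\min\{\int_AG,\int_A(1-G)\}$ and $u\ge1$. With probability at least $1-e^{-u}$, every interval $A'\subseteq A$ satisfies*

$$\Big|\int_{A'}(G^{(m)}-G)\Big|\lesssim\sqrt{\nu\,\frac{|A|u}m}+\frac{|A|u}m .$$

*Proof.* By reflection, assume $\nu=\int_AG$. It suffices to treat $A'=A\cap[x,\infty)$. The integral is then the centered empirical mean of $\phi_x(z)=|A\cap[x,z)|$. These functions are totally ordered, so they form a VC-subgraph class of bounded index. Their envelope $\phi$ satisfies $\phi\le|A|$ and $\mathbb E\phi=\nu$, so $\mathbb E\phi^2\le|A|\nu$.

For such a class, the expected supremum is $\lesssim\sqrt{\mathbb E\phi^2/m}$ [20, Theorems 2.6.7 and 2.14.1]. For functions bounded by $b$ with variance at most $s^2$, Talagrand's inequality [21] bounds the supremum by $C(\mathbb E\sup+s\sqrt{u/m}+bu/m)$ with probability $1-e^{-u}$. Together these give the claim. ∎

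### A.2 Proof of Proposition 2

Let $G_s$ be the empirical tail function of the clean samples $X_1,\dots,X_{m_s}$. Every event below depends only on the $X_i$ and $B_i$, so the conclusions hold for all choices of the outliers.

**Step 1: outliers.** Since $\mathbb Ee^{B_i}\le e^{2\lambda_i}$, the process $\exp\sum_{i\le m}(B_i-2\lambda_i)$ is a supermartingale. With probability $1-e^{-k}$, it follows that $\sum_{i\le m}B_i\le2m\lambda_m+k$ for all $m$. Hence

$$\|\hat G_s-G_s\|_\infty\le2g_s\qquad\text{for all }s. \tag{4}$$

**Step 2: trimming.** Represent the samples by independent uniform variables $U_i$, so that $X_i>x$ exactly when $U_i<G(x)$. Recall that $pm_0\ge k$. By Chernoff's bound, the following holds with probability $1-4e^{-k}$. Each end segment of $[0,1]$ of length $p$ contains at most $3pm_0$ of $U_1,\dots,U_{m_0}$, and each end segment of length $30p$ contains at least $15pm_0$.

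With (4), this gives $\hat I\subseteq I$. For $x\ge\hat b$ it gives $G_0(x)\le12p$ and $G(x)<30p\le1/2$. The symmetric bounds hold for $x<\hat a$.

Let $\tilde G$ be the tail function of the clipped sample. It equals $1$ to the left of $\hat I$, $\hat G_0$ on $\hat I$, and $0$ to the right. Checking the regions $\hat I$, $I\setminus\hat I$ and $I^c$ in turn gives

$$\big|\tilde G-G-(G_0-G)\mathbb I_I\big|\le12\min\{S,p\}. \tag{5}$$

The right side integrates to at most $12\omega$. If $\omega=0$, then $\tilde G=G$ and we are done. Assume $\omega>0$ from now on.

**Step 3: the pilot.** For each $j\ge0$, apply Lemma 4 to $A_j=\{x\in I:\pi_+(x)\le4^j\omega\}$, with $m=m_0$ and $u=k+j$. Here $\nu\le4^j\omega$, and $|A_j|u/m_0\le(1+j)\omega$ by Lemma 1(c). The resulting bound is $\lesssim4^{3j/4}\omega$. Do the same for $\pi_-$. With (5), and with probability $1-Ce^{-k}$,

$$|\hat\pi_\pm-\pi_\pm|\lesssim\omega(1+\pi_\pm/\omega)^{3/4}\qquad\text{everywhere}.$$

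The same bound passes to the minima $\hat\pi$ and $\pi$, because $z^{3/4}$ is subadditive and $z-Cz^{3/4}\ge-C^4$ for $z\ge0$.

Fix $r\ge\omega$. Put $y=1+\pi/r$ and $\hat y=1+\hat\pi/r$. By the last bound and Lemma 1(c),

$$|\hat y-y|\le Cy^{3/4},\qquad\int_Ig(ky)\le2\omega . \tag{6}$$

In particular $g_{\hat s(x)}\le g(k\hat y(x))\lesssim g(ky(x))$. Since $\hat s=0$ outside $\hat I$,

$$\hat\mu_r-\mu=\int(\tilde G-G)+\int_I(\hat G_{\hat s(x)}-\hat G_0).$$

Let $s(x)=\lfloor\log_4y(x)\rfloor$, which is deterministic. By (4), (5) and (6),

$$|\hat\mu_r-\mu|\le C\omega+|T_1|+|T_2|,\qquad T_1=\int_I(G_{s(x)}-G),\qquad T_2=\int_I(G_{\hat s(x)}-G_{s(x)}).$$

**Step 4: the main term.** Write $m(x)=m_{s(x)}$. Then $T_1=\sum_i(\psi_i(X_i)-\mathbb E\psi_i)$, where

$$\psi_i(z)=\int_\mu^z\frac{\mathbb I\{x\in I,\ i\le m(x)\}}{m(x)}\,dx,\qquad|\psi_i|\le\frac{|I|}{m_0}\le\frac\omega k .$$

Expand $\psi_i^2$ as a double integral over $x$ and $x'$, with $x$ the point nearer to $\mu$. Summing the weights over $i$ gives $1/\max\{m(x),m(x')\}\le1/m(x)$. Therefore

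$$\sum_i\mathbb E\psi_i^2\le2\int_I\frac{\pi(x)}{m(x)}\,dx\le\frac{8r}k\int_Ig(ky)\le\frac{16r\omega}k ,$$

where we used $\pi\le4^{s(x)+1}r$ and $4^sk/m_s\le g_s$. By Bernstein's inequality, $|T_1|\lesssim r$ with probability $1-2e^{-kr/\omega}$.

**Step 5: the switching points.** Telescoping gives

$$T_2=\sum_{s\ge1}\int_I(G_s-G_{s-1})\big(\mathbb I\{\hat y\ge4^s\}-\mathbb I\{y\ge4^s\}\big).$$

Both $y$ and $\hat y$ are unimodal. So on $I$, the difference of indicators is a signed sum of the indicators of at most two disjoint intervals. By (6), these intervals lie in the deterministic window

$$J_s=\{x\in I:|y(x)-4^s|\le C'4^{3s/4}\}.$$

Splitting $J_s$ at $\mu$ gives two intervals. On each, $\pi$ is monotone and varies by $O(4^{3s/4}r)$, so $\nu\lesssim4^{3s/4}r$ in Lemma 4. Also $y\gtrsim4^s$ on $J_s$, so (6) gives $g_{s-1}|J_s|\lesssim\omega$. Hence $|J_s|/m_{s-1}\lesssim4^{-s}\omega/k$.

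Apply Lemma 4 to both intervals and both sample sizes $m_{s-1}\le m_s$, with $u=kr/\omega+s$. Then $|J_s|u/m_{s-1}\lesssim(1+s)4^{-s}r$, so the $s$-th term of $T_2$ is $\lesssim(1+s)4^{-s/8}r$. Summing over $s$ gives $|T_2|\lesssim r$ with probability $1-Ce^{-kr/\omega}$.

The failure probabilities in Steps 4 and 5 sum to $O(e^{-k})$ over the powers of two $r\ge\omega$. ∎

## B Moment Classes: Proof of Proposition 4

### B.1 Upper Bound

Let $X$ be a centered marginal. For $\mathcal D_q$, Markov's inequality and Fubini's theorem give

$$S(x)\le|x|^{-q},\qquad\omega_0\lesssim p^{1-1/q},\qquad\int|x|^{q-2}\pi(x)\,dx=\frac{\mathbb E|X|^q}{q(q-1)}. \tag{7}$$

**The case $q\le2$.** On $I$ we have $|x|\le p^{-1/q}$, so $\int_I\pi\lesssim p^{1-2/q}$. By (1), $\Psi(r)\le\omega_0+(p/r)\int_I\pi$. This is $\lesssim r$ at $r=p^{1-1/q}$, and Lemma 1(a) applies.

**A general bound.** Let $\phi\ge1$ be even and nondecreasing in $|x|$, with $\int\phi\pi\lesssim1$. Let $r\ge\tau$, and let $t(x)$ be the smallest $t\ge p$ with $k/N(t)\le r^2\phi(x)$. By (2), $t(x)\le\max\{p,\tau\}$. Using $t(x)$ in the definition of $g$ gives

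$$g(k+k\pi/r)\le2p+(t(x)-p)+r\phi\pi .$$

We integrate, and write $\int(t(x)-p)\,dx$ through its level sets:

$$\Psi(r)\lesssim\omega_0+r+\int_{[p,\tau]}\big|\{x:\phi(x)<h(t)/r^2\}\big|\,dt . \tag{8}$$

Here $[p,\tau]$ is empty if $p>\tau$.

**The case $q>2$.** Take $\phi(x)=\max\{1,|x|\}^{q-2}$ and $r=R_q$. The integral in (8) is at most $2r^{-2/(q-2)}\int_0^\tau h^{1/(q-2)}\le2r$. Since $h(t)=t$ on $[0,p/2]\subseteq[0,\tau]$, we also have $p^{1-1/q}\lesssim R_q$. Thus $\Psi(r)\lesssim r$.

**The sub-Gaussian case.** Here $S,\pi\lesssim e^{-x^2}$. Take $\phi(x)=e^{x^2/2}$ and $r=\tau\le R_{\mathsf{sg}}$. The integral in (8) is $\lesssim R_{\mathsf{sg}}$, and $\omega_0\lesssim p\sqrt{\log(1/p)}$. If $p\le\tau^{3/2}$, the latter is $\lesssim\tau$. Otherwise $h(t)/\tau^2\ge p^{-1/3}/4$ on $[p/4,p/2]$, and again $\omega_0\lesssim R_{\mathsf{sg}}$.

### B.2 Lower Bound

Two simple choices of $\eta$ give the easy terms.

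- For $\eta=1$, we have $S,\pi\gtrsim1$ on $[-1,1]$, so $\Psi(\tau)\gtrsim\tau$ by (1) and (2). Together with $\omega\ge\omega_0$, this gives $\omega\gtrsim\tau+p\sqrt{\log(1/p)}$.
- Let $\eta=p^{-1/q}$ with probability $p$, and $\eta=0$ otherwise. Then $\omega\ge\omega_0\gtrsim p^{1-1/q}$. This settles $q\le2$.

For the integrals we use the following criterion. Let $T\subseteq[p,\tau]$, let $x:T\to[0,\infty)$, and let $r>0$. Suppose that for each $t\in T$ there is $s\in[\max\{p,t/2\},t]$ such that

$$S(z)\gtrsim s\quad\text{and}\quad\pi(z)\gtrsim rs/h(s)\qquad\text{for all }0\le z\le x(t). \tag{9}$$

Then $k\pi(z)/r\gtrsim sN(s)$, so by (1) the integrand of $\Psi(r)$ at $z$ is $\gtrsim t$. It is therefore $\gtrsim|\{t\in T:x(t)\ge z\}|$. Integrating over $z$ and using Lemma 1(a),

$$\omega\gtrsim\min\Big\{r,\int_Tx(t)\,dt\Big\}. \tag{10}$$

**The case $q>2$.** Let $r=(\int_{[p,\tau]}h^{1/(q-2)})^{1-2/q}$. Since $R_q\le\tau+p^{1-1/q}+r$, we may assume $r\ge4(\tau+p^{1-1/q})$. On $[p,\tau]$ define the nonincreasing function $x(t)=(h(t)/r^2)^{1/(q-2)}$. Then

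$$\int_p^\tau x(t)\,dt=r,\qquad h(t)x(t)\le p\,x(p)\le r\Big(\frac{p^{1-1/q}}r\Big)^{\frac q{q-2}}\le\frac r4 .$$

On the interval $T_0=\{t\in[p,\tau]:x(t)\ge1\}$, let $\nu$ be the measure with density $r/(h(t)x(t))\ge4$. We have

$$\nu(T_0)\le\int x^q\,d\nu=\frac1r\int_{T_0}x(t)\,dt\le1 .$$

Let $\eta=x(t)$ with $t\sim\nu$, and let $\eta=0$ with the remaining probability. Then $\mathbb E\eta^q\le1$.

Put $T=T_0\cap[2p,\tau]$. For $t\in T$, $s=t/2$ and $0\le z\le x(t)$,

$$S(z)\ge\Pr[W_1>1]\,\nu([s,t])\gtrsim s,\qquad\pi(z)\ge\mathbb E(W_1-1)_+\int_s^tx\,d\nu\gtrsim\frac{rs}{h(s)} .$$

So (9) holds. Also $\int_Tx\ge r-\tau-p\,x(p)\ge r/2$, and (10) gives $\omega\gtrsim r$.

**The sub-Gaussian case.** Take $\eta=1$ and $r=R_{\mathsf{sg}}$. We may assume $r\ge C_1(\tau+p\sqrt{\log(1/p)})$ for a large constant $C_1$. Let

$$x(t)=\sqrt{\log\big(e+h(t)/(r\tau)\big)},\qquad T=\{t\in[p,\tau]:h(t)\ge r\tau\}.$$

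For $t\in T$ and $0\le z\le x(t)$, both $S(z)$ and $\pi(z)$ are $\gtrsim e^{-z^2}\gtrsim r\tau/h(t)\ge rt/h(t)\ge t$. So (9) holds with $s=t$.

In the integral defining $R_{\mathsf{sg}}$, the range $t<p$ contributes at most $p\sqrt{\log(e+4/p)}\le r/4$. On $[p,\tau]$ the integrand is at most $x(t)+\sqrt{\log(r/\tau)}$, and $x(t)\le2$ outside $T$. Hence

$$\int_Tx\ge\frac{3r}4-2\tau-\tau\sqrt{\log(r/\tau)}\ge\frac r2 ,$$

and (10) finishes the proof. ∎

## C Polynomial-Time Estimation: Proof of Theorem 3

Write $r=\bar R_q$, $\Lambda=\log n$ and $M=N(\tau)\ge d/\tau^2$.

### C.1 The Algorithm

**Centering.** We use the following result [19]. Given $m$ samples with covariance $\preceq I_d$, of which a small fraction $\epsilon$ are outliers, one can estimate the mean in polynomial time with error $O(\sqrt{d/m}+\sqrt\epsilon)$ and probability $0.99$. Apply it to the samples $M/2<i\le M$. With probability $0.98$, its error is at most $1$. Condition on this estimate and subtract it from the remaining samples, which are independent of it. Now $\mathbb E|v^\top X|^q\le2^q$ for unit $v$, and $\mathbb E\|X\|_2^q\le2^qd^{q/2}$.

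**Groups.** Let $n_j=2^jd$, $A_j=\{n_j+1,\dots,2n_j\}$ and $t_j=\lambda_{2n_j}\le\tau$. Here $0\le j\le J$, where $J$ is the largest index with $4n_J\le M$. Thus $2^{-J}\le8\tau^2$. If $t_j>t$, then $N(t)<2n_j$, so $2^{-j}\le\min\{1,2k/N(t)\}$. Hence

$$\sum_jt_j2^{-\frac j{q-2}}=\int_0^\tau\sum_{j:\,t_j>t}2^{-\frac j{q-2}}\,dt\lesssim r^{\frac q{q-2}} . \tag{11}$$

**Shells.** For $0\le l\le J$, let $\rho_l=2^{l/q}\sqrt d$ and $\sigma_l^2=2^{-l(1-2/q)}$, so that $\rho_l^2=n_l\sigma_l^2$. Let $D_0$ be the ball of radius $\rho_0$, and let $D_l=\{\rho_{l-1}<\|x\|_2\le\rho_l\}$ for $l\ge1$. Put $\mu_l=\mathbb E[X\mathbb I_{D_l}(X)]$. Markov's inequality gives $P(D_l)\lesssim2^{-l}$, so by Hölder's inequality

$$\big\|\mathbb E[XX^\top\mathbb I_{D_l}(X)]\big\|\lesssim\sigma_l^2,\qquad\|\mu_l\|_2\lesssim\sigma_l2^{-l/2}.$$

In the same way, the region $\|x\|_2>\rho_J$ contributes $O(\tau)$ to the mean. The algorithm returns the sum of the following estimates of the $\mu_l$.

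**Estimating one shell.** If $\sigma_l^22^{-l}\le8r^2$, use the estimate $0$, which has error $\lesssim r$. Otherwise let $j_l$ be the first $j>l$ with $\sigma_l^22^{-j}\le8r^2$. Then $j_l\le J$, and

$$\sigma_l\ge2^{j/2}r\qquad\text{for }l\le j\le j_l . \tag{12}$$

Put $U_i=Z_i\mathbb I\{Z_i\in D_l\}/(1-\lambda_i)$. Let $K_j$ be the convex set of vectors $\frac1{n_j}\sum_{i\in A_j}w_iU_i$ with

$$w\in[0,1]^{A_j},\qquad\frac1{n_j}\sum_{i\in A_j}(1-w_i)\le C\Lambda t_j,\qquad\frac1{n_j}\sum_{i\in A_j}w_iU_iU_i^\top\preceq C\Lambda\sigma_l^2I_d .$$

Choose any $y_l\in K_l$. For $l<j\le j_l$, let $y_j$ be the Euclidean projection of $y_{j-1}$ onto $K_j$. The estimate is $y_{j_l}$.

These are semidefinite programs with polynomially bounded data. Inverse-polynomial accuracy suffices, since $r\ge n^{-1/2}$.

### C.2 Analysis

Let $V_j=\frac1{n_j}\sum_{i\in A_j}(1-B_i)U_i$. It has mean $\mu_l$, and $\mathbb E\|V_{j_l}-\mu_l\|_2^2\lesssim d\sigma_l^2/n_{j_l}\lesssim r^2$.

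With probability $0.98$, the weights $w_i^*=1-B_i$ are feasible for all $l\le j$, so that $V_j\in K_j$. The constraint on the removed weight follows from Markov's inequality, since there are $O(\Lambda)$ groups. The spectral constraint follows from $\rho_l^2/n_j\le\sigma_l^2$ and the matrix Chernoff bound [22]. That bound states that independent positive semidefinite matrices of norm at most $b$, whose expected sum has norm at most $a$, have a sum of norm at least $u\ge6a$ with probability at most $d2^{-u/b}$.

Let $E_j=y_j-V_j=\frac1{n_j}\sum_i(w_i-w_i^*)U_i$, where $w$ is the weight vector of $y_j$. Note that $\frac1{n_j}\sum_i|w_i-w_i^*|\lesssim\Lambda t_j$ and $|w_i-w_i^*|\le w_i+w_i^*$. By Cauchy–Schwarz and the spectral constraint,

$$\|E_l\|_2^2\lesssim\Lambda^2t_l\sigma_l^2 .$$

For $j>l$, let $\zeta_j=V_{j-1}-V_j$. Since $V_j\in K_j$, the projection satisfies $\langle y_{j-1}-y_j,E_j\rangle\ge0$. Substituting $y_{j-1}-y_j=E_{j-1}+\zeta_j-E_j$ gives

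$$\|E_j\|_2^2\le\|E_{j-1}\|_2^2+2\langle\zeta_j,E_j\rangle .$$

Fix $i\in A_j$ and condition on $(B_i,Z_i)$. The sample's own contribution to $\langle\zeta_j,U_i\rangle$ is $O(\rho_l^2/n_j)$. Because the outliers are independent, the rest is a sum of independent centered terms. Each is $O(\rho_l^2/n_j)$, and their total variance is $O(\rho_l^2\sigma_l^2/n_j)$. By Bernstein's inequality and a union bound, with probability $0.98$,

$$|\langle\zeta_j,U_i\rangle|\lesssim\Lambda\sigma_l^22^{(l-j)/2}\qquad\text{for all }l<j\text{ and }i\in A_j .$$

Consequently

$$\|E_{j_l}\|_2^2\lesssim\Lambda^2\sum_{j=l}^{j_l}t_j\,\sigma_l^22^{l/2}\,2^{-j/2}.$$

Now $\sigma_l^22^{l/2}=\sigma_l^{-(4-q)/(q-2)}$. Since $q\le4$, (12) bounds this by $(2^{j/2}r)^{-(4-q)/(q-2)}$. With (11),

$$\|E_{j_l}\|_2^2\lesssim\Lambda^2r^{-\frac{4-q}{q-2}}\sum_jt_j2^{-\frac j{q-2}}\lesssim\Lambda^2r^2 .$$

There are $O(\Lambda)$ shells. By Markov's inequality, $\sum_l\|V_{j_l}-\mu_l\|_2\lesssim\Lambda r$ with probability $0.98$. The total error is therefore $\lesssim\Lambda^2r$ with probability at least $4/5$. ∎

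## D Thresholding and Reweighting: Proof of Proposition 1

**Part (a).** Let $A$ be the subset and $\bar\lambda$ its average rate. Markov's inequality gives $|A|\le2N(2\bar\lambda)$. Clean Gaussian data force error $\gtrsim\sqrt{d/|A|}$, so it remains to force error $\gtrsim\bar\lambda^{1-1/q}$. If $|A|\bar\lambda\le60$, this follows from the previous bound.

Otherwise, let $Q\in\mathcal D_q$ put mass $\epsilon=\bar\lambda/2$ at a point $x$ of norm $\epsilon^{-1/q}/2$, and the rest at $0$. Under $P=\delta_0$, the adversary draws $K\sim\mathsf{Bin}(|A|,\epsilon)$. It moves $K$ of its samples in $A$ to $x$ and leaves the others at $0$. By Chebyshev's inequality, it controls enough samples with probability at least $0.9$. The resulting multiset is within total variation distance $0.1$ of a clean sample from $Q$, while the means differ by $\epsilon^{1-1/q}/2$.

**Part (b).** On data in $\{0,x\}$ with $x>0$, the estimate is a nondecreasing function of the total weight at $x$. Consider two scenarios with means $\mu_0<\mu_1$. Suppose this weight is at least $u$ with probability $\gtrsim1$ in the first, and at most $u$ with probability $\gtrsim1$ in the second. Then in one of them the error is at least $(\mu_1-\mu_0)/2$ with probability $\gtrsim1$.

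Let $t$ be a median of the rates under the weights $w$. By Cauchy–Schwarz, $\|w\|_2\ge1/(2\sqrt{N(t)})$. First take clean $\mathsf{Bern}(\frac12\mp c\|w\|_2)$ data and $u=1/2$. The centered weight has variance $\simeq\|w\|_2^2$ and fourth moment $\lesssim\|w\|_2^4$. For small $c$, the Paley–Zygmund inequality gives both probability bounds. This forces error $\gtrsim\|w\|_2$.

If $t\le32\|w\|_2^2$, then $t^{1-1/q}\lesssim\|w\|_2$ and we are done. Otherwise let $x=t^{-1/q}/2$ and $u=t/4$. In the first scenario $P=\delta_0$, and each sample with $\lambda_i\ge t$ is moved to $x$ with probability exactly $t$. In the second, the data are clean, with mass $t/8$ at $x$ and the rest at $0$. By Chebyshev's and Markov's inequalities, both required probabilities are at least $1/2$. This forces error $\gtrsim t^{1-1/q}$. ∎
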